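\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\hid}{hid}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\title{Masked Low-Rank Approximation Beyond One-Sided Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked low-rank approximation asks for a low-rank matrix that fits $A\in\R^{n\times n}$ on the entries selected by a binary mask $W$. Musco, Musco and Woodruff showed that if $W$ has a $c$-bit communication protocol with one-sided error $\epsilon$, then rank $k\cdot 2^c$ suffices to come within $2\epsilon\norm{A\circ W}_F^2$ of the best rank-$k$ fit. For two-sided error their bound also charges for the entries of the optimum that the mask hides, and these can be exponentially larger than the data. They asked whether this charge is necessary for masks built from the Greater-Than function.

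We extend the one-sided guarantee to protocols that end by evaluating a formula in $q$ equality tests or comparisons. For fixed $q$, the rank is $O(k2^c/\epsilon)$ for monotone formulas of equalities and $O(k2^c\log^{2q}n/\epsilon)$ for disjunctions or conjunctions of comparisons. This removes the extra term from every application in which they incur it, and handles masks on which their one-sided theorem needs rank $n^{\Omega(1)}$. For arbitrary formulas of equalities we obtain rank $2^c\poly(k/\epsilon)$. Hence every mask of bounded factorization norm admits a dimension-free rank bound, after preprocessing that depends only on the mask. For arbitrary formulas of comparisons we reduce the coefficient of the extra term to $\delta$ with rank polylogarithmic, rather than polynomial, in $1/\delta$.
\end{abstract}

\section{Introduction}

An $n\times n$ matrix of rank $k$ can be stored in $O(nk)$ numbers, and the singular value decomposition (SVD) finds the closest such matrix to a given $A$. Often only part of $A$ should be fitted, because the other entries were never measured, are corrupted, or will be stored separately. The SVD then no longer gives the best fit.

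\begin{problem}[Masked Low-Rank Approximation]\label{prob:main}
Given $A\in\R^{n\times n}$, $W\in\{0,1\}^{n\times n}$ and $k\ge1$, find a matrix $X$ of small rank for which
$$\cost(X)=\norm{W\circ(A-X)}_F^2$$
is not much larger than $OPT=\inf_{\rank(L)\le k}\cost(L)$. Here $\circ$ is the entrywise product.
\end{problem}

With output rank $k$ the problem is NP-hard \cite{GG11}, so we allow a rank $k'>k$. The cost does not see the \emph{hidden mass} of a solution,
$$\hid(L)=\norm{L\circ(1-W)}_F^2,$$
which can be enormous. If $W$ is the upper triangular mask, the rank-one matrix $L_{i,j}=2^{i-j}$ has observed mass $\Theta(n)$ and hidden mass $\Theta(4^n)$.

\subsection{Existing Work}

Musco, Musco and Woodruff \cite{MMW21} analyze the \emph{zero-filling heuristic}, which returns a near-optimal rank-$k'$ approximation of $A\circ W$. View $W$ as the communication matrix of a function $f$. Their main theorem takes $k'=k\cdot2^{R_\epsilon^{1-sided}(\neg f)}$, where the exponent is the least cost of a protocol that never errs on a zero of $W$ and errs on each one with probability at most $\epsilon$. It gives
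\begin{equation}\label{eq:goal}
\cost(X)\le OPT+2\epsilon\norm{A\circ W}_F^2 .
\end{equation}
Their second theorem allows two-sided error, but adds $\epsilon\hid(L_{opt})$ to the right side, where $L_{opt}$ is an optimal solution. They need the second theorem for monotone, banded and multi-dimensional banded masks, and ask whether the added term is necessary there.

Bhaskara, Ruwanpathirana and Wijewardena \cite{BRW21} give a greedy algorithm for all masks. Applied to $A\circ W$, it reaches additive error $\epsilon\norm{A\circ W}_F^2$ with rank $O(k\Lambda/\epsilon^2)$, provided that $\norm{L_{opt}}_F^2\le\Lambda\norm{A\circ W}_F^2$. The hidden mass thus moves into the rank. Woodruff and Yasuda \cite{WY24} show that zero-filling has relative error at rank $k\cdot\rank(W)$, and the algorithms of \cite{RSW16} take time exponential in $k$ and $\rank(W)$. The masks studied here can have rank $n$.

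\subsection{Our Contributions}

One-sided protocols cannot cheaply certify that two labels are equal, or that one number is smaller than another. Yet many masks are described in exactly these terms. We therefore ask:
\begin{center}
\emph{Can \eqref{eq:goal} still be achieved when the protocol may use equality tests and comparisons?}
\end{center}

An \emph{equality test} is a predicate $[\phi(i)=\psi(j)]$ and a \emph{comparison} is a predicate $[\phi(i)<\psi(j)]$, for arbitrary real functions $\phi$ of the row and $\psi$ of the column. In a \emph{$(c,\epsilon)$-protocol with tests}, the players exchange $c$ bits using public coins. They then either abort or name a formula of tests whose value is $W_{i,j}$. On each one of $W$ they abort with probability at most $\epsilon$ (Definition~\ref{def:protocol}). If the only formula allowed is the constant $1$, these are the one-sided protocols of \cite{MMW21}.

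\paragraph{Main Results:} Throughout, $0<\epsilon<1$, $q\ge1$ and $\ell=\lceil\log_2 2n\rceil$. Our main theorem has the error bound \eqref{eq:goal} and rank linear in $k$.

\begin{theorem}\label{thm:main}
Suppose we are given a $(c,\epsilon)$-protocol with tests for $W$. Let
\begin{itemize}
\item[(a)] $\kappa=k$, if every formula is the constant $1$;
\item[(b)] $\kappa=\lceil75\cdot50^q\,k/\epsilon\rceil$, if every formula is a monotone function of $q$ equality tests;
\item[(c)] $\kappa=\lceil75\,(2\ell)^{2q}\,k/\epsilon\rceil$, if every formula has the form $C_1\wedge\dots\wedge C_r\wedge(C_{r+1}\vee\dots\vee C_q)$, where the $C_t$ are comparisons and $0\le r<q$.
\end{itemize}
Then a randomized algorithm finds $X$ of rank at most $k'=2^c\kappa$, in $\poly(n,k')$ time, with
$$\E\cost(X)\le OPT+2\epsilon\norm{A\circ W}_F^2 .$$
\end{theorem}

Case (a) is the bound of \cite{MMW21}. Cases (b) and (c) are new, and they improve on (a) by a factor $n^{\Omega(1)}$ on natural masks (Section~\ref{sec:lower}). If the rank may be polynomial in $k$, we can handle arbitrary formulas.

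\begin{theorem}\label{thm:general}
Suppose we are given a $(c,\epsilon)$-protocol with tests for $W$.
\begin{itemize}
\item[(a)] If every formula is a Boolean function of $q$ equality tests, the conclusion of Theorem~\ref{thm:main} holds with $\kappa=2^{O(q^2)}k^{q+1}/\epsilon^{2q+1}$.
\item[(b)] If every formula is a Boolean function of $q$ comparisons and $0<\delta\le1/2$, let
$$\kappa=O\big((2\ell)^{2q}\,k\log(1/\delta)/\epsilon^2\big)^{2^q+1}.$$
A randomized algorithm finds $X$ of rank at most $k'=2^c\kappa$, in $\poly(n,k')$ time, such that every $L$ of rank at most $k$ satisfies
\begin{equation}\label{eq:delta}
\E\cost(X)\le\cost(L)+2\epsilon\norm{A\circ W}_F^2+\delta\hid(L).
\end{equation}
\end{itemize}
\end{theorem}

To obtain \eqref{eq:delta}, the bounds of \cite{MMW21,BRW21} need rank polynomial in $1/\delta$.

The algorithms behind these theorems use the protocol, and they are slower than zero-filling. For disjunctions of comparisons, our analysis also improves the guarantee of zero-filling itself, which needs no knowledge of the protocol.

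\begin{theorem}\label{thm:zero}
Suppose $W$ has a $(c,\epsilon)$-protocol with tests in which every formula is a disjunction of $q$ comparisons. Let $0<\delta\le1/2$ and $k'=2^c\lceil28\,(2\ell)^{2q}\,k\ln(1+1/\delta)/\epsilon\rceil$. Then the best rank-$k'$ approximation $X$ of $A\circ W$ satisfies \eqref{eq:delta} for every $L$ of rank at most $k$.
\end{theorem}

\subsubsection{Applications}

Table~\ref{tab:results} lists some consequences, all with $c=0$. For each of these masks, two-sided protocols give a small rank in \cite{MMW21}, but with the term $\epsilon\hid(L_{opt})$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcl}
\hline\hline
Mask pattern & $k'$ & Extra term & Ref.\\
\hline
Two-dimensional band missing & $O(k\log^8n/\epsilon)$ & none & Cor.~\ref{cor:box}\\
One box in $\R^d$ missing per row & $O(k\log^{4d}n/\epsilon)$ & none & Cor.~\ref{cor:box}\\
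Observed if enough attributes agree & $O(k/\epsilon)$ & none & Cor.~\ref{cor:attr}\\
Bounded factorization norm & $\poly(k/\epsilon)$ & none & Cor.~\ref{cor:gamma}\\
Any function of $q$ comparisons & $\poly(k\log(n/\delta)/\epsilon)$ & $\delta\hid(L)$ & Thm.~\ref{thm:general}\\
\hline
\end{tabular}
\caption{Rank bounds when $d$, $q$, the number of attributes and the norm are constant.}\label{tab:results}
\end{table}

\subsubsection{Lower Bounds}

A change of algorithm is necessary for Theorem~\ref{thm:main}. In both cases (b) and (c) there are masks on which zero-filling needs rank $n^{\Omega(1)}$ to achieve \eqref{eq:goal}, even for $k=1$. The same examples show that the factor $\log(1/\delta)$ in Theorem~\ref{thm:zero} is optimal.

\subsection{Our Techniques}

The proof in \cite{MMW21} spends rank $k$ on each all-ones rectangle of a partition. Our masks need polynomially many rectangles, so one rank-one matrix has to serve many rectangles at once.

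We write $W$ as a multiple of the average of random block diagonal submasks, called \emph{layers}. The blocks of a layer form a directed graph, with an arc when the rows of one block and the columns of another meet in observed entries. Any acyclic set of blocks can share a rank-one update, since geometric rescaling makes the observed off-diagonal part small. This is the scaling used for degenerations in algebraic complexity \cite{Str87}.

Conversely, every rank-$k$ matrix assigns scores to the blocks, and the scores on a clique sum to at most $k$, however large the hidden mass is. This is a variant of the rank bounds of Fan and Hoffman \cite{FH54} and Golub \cite{Gol63}. Thus the unknown optimum, divided by $k$, acts as a fractional independent set. If we can find an acyclic set of comparable weight, then greedy rank-one pursuit, in the manner of \cite{SGS11,BRW21}, converges quickly.

For Theorem~\ref{thm:main} the acyclic set is a greedy independent set or a heaviest chain. For Theorem~\ref{thm:general} we use weighted versions of two combinatorial arguments. One is the sunflower method of F\"uredi \cite{Fur83}, with the single-exponential loss of Janzer, Jin, Sudakov and Wu \cite{JJSW25}. The other is Tomon's coloring of semilinear graphs by dyadic splitting and Mirsky's theorem \cite{Tom21}. The factor $\log(1/\delta)$ comes from the determinant argument for online leverage scores \cite{CMP16}.

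\subsection{Road Map}
\begin{description}
\item[Section \ref{sec:pre}] defines the protocols and constructs the layers.
\item[Section \ref{sec:main}] gives the algorithm, proves Theorem~\ref{thm:main} and applies it.
\item[Section \ref{sec:general}] proves Theorem~\ref{thm:general} and treats masks of bounded factorization norm.
\item[Section \ref{sec:zero}] proves Theorem~\ref{thm:zero}.
\item[Section \ref{sec:lower}] gives the lower bounds.
\end{description}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Conventions}

We write $\norm{M}_2$ for the spectral norm, $\norm{M}_{\tr}$ for the sum of the singular values, and $M_{S\times T}$ for a submatrix. We use the standard inequalities $\ip{M}{M'}\le\norm{M}_2\norm{M'}_{\tr}$ and $\norm{MM'}_{\tr}\le\norm{M}_F\norm{M'}_F$. For a vector $w$ and a set $J$, let $w(J)=\sum_{x\in J}w_x$. Running times count arithmetic operations and treat the SVD as exact.

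Our outputs always have cost at most $\norm{A\circ W}_F^2$. By Markov's inequality, a run exceeds its expected cost by more than $\epsilon\norm{A\circ W}_F^2$ with probability at most $1/(1+\epsilon)$. So the best of $O(\epsilon^{-1}\log n)$ runs meets our bounds with high probability, with $3\epsilon$ in place of $2\epsilon$.

\subsection{Communication Model}

A \emph{formula} consists of $q$ tests, given by functions $\phi_t,\psi_t$ for $t\in[q]$, and a map $F$ from subsets of $[q]$ to $\{0,1\}$. Its value at $(i,j)$ is $F$ of the set of tests that hold at $(i,j)$. On a finite domain, reversed and non-strict inequalities can also be written as comparisons.

\begin{definition}[Protocol with Tests]\label{def:protocol}
A $(c,\epsilon)$-protocol with tests for $W$ is a distribution over partitions of $[n]\times[n]$ into at most $2^c$ rectangles. Each rectangle is labeled either ``abort'' or with a formula that equals $W$ on the whole rectangle. Each $(i,j)$ with $W_{i,j}=1$ lies in an aborted rectangle with probability at most $\epsilon$.
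\end{definition}

Being given the protocol means that we can sample a labeled partition in $\poly(n,2^c,2^q)$ time.

\subsection{Layers for Equality Tests and Comparisons}

In the definition and lemmas below, $W$ is any mask with at most $n$ rows and at most $n$ columns. We will apply them to one rectangle of the partition at a time.

\begin{definition}[Layer]
A layer of $W$ is a possibly empty family of nonempty \emph{blocks} $S_x\times T_x$, $x\in\mathcal X$, with the following properties. The row sets $S_x$ are disjoint, the column sets $T_x$ are disjoint, $W$ is constant on every $S_x\times T_y$, and the constant is $1$ when $x=y$. We write $x\to y$ if the constant is $1$. A set of blocks is
\begin{itemize}
\item a \emph{clique} if $x\to y$ for all of its members $x,y$;
\item a \emph{ladder} if it can be listed as $x_1,\dots,x_s$ with $x_a\to x_b$ whenever $a\le b$;
\item \emph{acyclic} if it can be listed as $x_1,\dots,x_s$ with $x_a\to x_b$ only if $a\le b$.
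\end{itemize}
A random layer has \emph{multiplicity} $m$ if every one of $W$ lies in a block with probability exactly $1/m$.
\end{definition}

In both constructions we keep some rows and columns and give each of them a vector as its label. Then $\mathcal X$ is the set of labels that occur on both sides, and $S_x,T_x$ are the kept rows and columns with label $x$. Both constructions draw a set $P\subseteq[q]$ and return the empty layer if $F(P)=0$.

\begin{lemma}[Equality Layers]\label{lem:eq}
If $W$ is a formula $F$ of $q$ equality tests, we can sample a layer of multiplicity $5^q$. Its labels lie in $\R^P$, and $x\to y$ if and only if $F(\{t\in P:x_t=y_t\})=1$.
\end{lemma}
\begin{proof}
Put each $t$ in $P$ independently with probability $1/5$. For each $t\notin P$, choose an independent uniformly random function $h_t$ from the values of $\phi_t$ and $\psi_t$ to $\{0,1\}$. Keep row $i$ if $h_t(\phi_t(i))=0$ for all $t\notin P$, and keep column $j$ if $h_t(\psi_t(j))=1$ for all $t\notin P$. Label them by $(\phi_t(i))_{t\in P}$ and $(\psi_t(j))_{t\in P}$.

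Every test outside $P$ fails on kept pairs, which gives the description of $\to$. Now let $(i,j)$ be a one of $W$ at which exactly the tests in $P^*$ hold. It lies in a block if and only if $P=P^*$ and both $i$ and $j$ are kept. This has probability $(\frac15)^{|P^*|}(\frac45\cdot\frac14)^{q-|P^*|}=5^{-q}$.
\end{proof}

\begin{lemma}[Comparison Layers]\label{lem:gt}
If $W$ is a formula $F$ of $q$ comparisons, we can sample a layer of multiplicity $(2\ell)^q$. Its labels lie in $\mathbb Z^q$. On $S_x\times T_y$, a test $t\in P$ holds if and only if $x_t\le y_t$, and a test $t\notin P$ holds if and only if $x_t<y_t$.
\end{lemma}
\begin{proof}
For each $t$, sort the at most $2n$ numbers $\phi_t(i),\psi_t(j)$, placing columns before rows in case of a tie. Replace them by their positions, written as distinct $\ell$-bit strings. This does not change the test.

Choose $P$ uniformly and, independently, choose uniform $l_1,\dots,l_q\in[\ell]$. Keep row $i$ if bit $l_t$ of $\phi_t(i)$ is $0$ for all $t\in P$ and $1$ for all $t\notin P$. Keep column $j$ if the corresponding bits of $\psi_t(j)$ all have the opposite values. Coordinate $t$ of a label is the integer formed by the first $l_t-1$ bits. If $x_t\ne y_t$, these prefixes decide test $t$. Otherwise bit $l_t$ decides it, and it holds exactly when $t\in P$.

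A one $(i,j)$ of $W$ lies in a block if and only if $P$ is the set of tests that hold at $(i,j)$ and each $l_t$ is the first position where $\phi_t(i)$ and $\psi_t(j)$ differ. This is exactly one of the $(2\ell)^q$ choices.
\end{proof}

\section{Bicriteria Approximation from Protocols with Tests}\label{sec:main}

We first bound what a rank-$k$ matrix can do on a layer. Fix $L$ of rank at most $k$ and $\delta\in[0,1/2]$. Only $\delta=0$ is needed for Theorem~\ref{thm:main}. Define the \emph{mass} $\rho_x$ and the \emph{score} $\tau_x$ of block $x$ by
$$\rho_x=\sum_{i\in S_x}\sum_j(W_{i,j}+\delta)L_{i,j}^2,\qquad \tau_x=\norm{L_{S_x\times T_x}}_{\tr}^2/\rho_x .$$
If $\rho_x=0$, then $L$ vanishes on the block and we set $\tau_x=0$. The scores appear only in the analysis.

\begin{lemma}[Score Bounds]\label{lem:score}
Every clique $C$ has $\tau(C)\le k$. In particular $\tau_x\le k$ for all $x$. If $\delta>0$, every ladder $C$ has $\tau(C)\le k\ln(1+1/\delta)$.
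\end{lemma}
\begin{proof}
Write $L=UV^T$, where $V$ has at most $k$ columns and they are orthonormal. Let $U_x$ and $V_x$ consist of the rows of $U$ in $S_x$ and the rows of $V$ in $T_x$. Put $G_x=V_x^TV_x$, so that $\sum_xG_x\preceq I$.

Let $\mathcal N$ be a set of blocks that contains $x$ and has $x\to y$ for all $y\in\mathcal N$. Let $Q=\delta I+\sum_{y\in\mathcal N}G_y$, with pseudoinverse $Q^+$. Then
$$\norm{U_xQ^{1/2}}_F^2=\delta\norm{U_xV^T}_F^2+\sum_{y\in\mathcal N}\norm{L_{S_x\times T_y}}_F^2\le\rho_x .$$
The columns of $V_x^T$ lie in the range of $Q$, so $L_{S_x\times T_x}=(U_xQ^{1/2})((Q^+)^{1/2}V_x^T)$. Therefore
\begin{equation}\label{eq:lev}
\tau_x\le\norm{(Q^+)^{1/2}V_x^T}_F^2=\tr(Q^+G_x).
\end{equation}

For a clique, take $\mathcal N=C$ for every $x\in C$. Summing \eqref{eq:lev} gives $\tau(C)\le\tr(Q^+Q)\le k$.

For a ladder $x_1,\dots,x_s$, let $Q_a=\delta I+\sum_{b\ge a}G_{x_b}$, so that $Q_{s+1}=\delta I$. The eigenvalues of $Q_a^{-1}Q_{a+1}$ are positive, and $1-\lambda\le-\ln\lambda$ for $\lambda>0$. Hence \eqref{eq:lev} gives
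$$\tau_{x_a}\le\tr(I-Q_a^{-1}Q_{a+1})\le\ln\det Q_a-\ln\det Q_{a+1}.$$
Sum over $a$ and use $Q_1\preceq(1+\delta)I$.
\end{proof}

Next we show that an acyclic set can be served by a single rank-one matrix.

\begin{lemma}[Acyclic Set $\rightarrow$ Rank-One Update]\label{lem:update}
Let $M$ be a matrix supported on the ones of $W$, let $w_x=\norm{M_{S_x\times T_x}}_2^2$, and let $J$ be acyclic. We can sample a matrix $Y$ of rank at most one with
$$\E\norm{M-\tfrac34W\circ Y}_F^2\le\norm{M}_F^2-\tfrac34w(J).$$
\end{lemma}
\begin{proof}
Sort $J$ topologically as $x_1,\dots,x_s$. Let $\sigma_a=\sqrt{w_{x_a}}$, and let $u_a,v_a$ be top unit singular vectors of $M$ on block $x_a$, padded with zeros, so that $u_a^TMv_a=\sigma_a$. With independent uniform signs $\xi_a$, set
$$Y=\Big(\sum_a\xi_a2^a\sigma_au_a\Big)\Big(\sum_b\xi_b2^{-b}v_b\Big)^T .$$
Then $\E\ip{M}{Y}=\sum_a\sigma_a^2=w(J)$. The mask vanishes on $S_{x_a}\times T_{x_b}$ for $a>b$, so
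$$\norm{W\circ Y}_F^2\le\sum_{a\le b}4^{a-b}\sigma_a^2\le\tfrac43w(J).$$
Since $\ip{M}{W\circ Y}=\ip{M}{Y}$, the expected decrease is at least $\frac32w(J)-\frac9{16}\cdot\frac43w(J)=\frac34w(J)$.
\end{proof}

\begin{definition}[Selection Rule]
A $(\beta,\eta)$-selection rule takes a layer and weights $w\ge0$ with $\sum_xw_x\le1$. It returns a possibly random acyclic set $J$ such that $\E\,w(J)\ge\beta(\ip{\tau}{w}-\eta)$ holds for the scores $\tau$ of every matrix of rank at most $k$.
\end{definition}

\paragraph{The algorithm.} If $A\circ W=0$, return $0$. Otherwise scale $A$ so that $\norm{A\circ W}_F=1$, and undo the scaling at the end. Start with $X_0=0$, and for $s=0,\dots,N-1$:
\begin{enumerate}
\item Form the residual $M=W\circ(A-X_s)$, sample a fresh layer, and set $w_x=\norm{M_{S_x\times T_x}}_2^2$.
\item Apply the selection rule to obtain $J$, and sample $Y$ as in Lemma~\ref{lem:update}.
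\item Let $X_{s+1}$ minimize the cost over all linear combinations of $X_s$ and $Y$.
\end{enumerate}
The cost never increases, so $\sum_xw_x\le\norm{M}_F^2\le1$, as the rule requires. The output $X_N$ has rank at most $N$.

\begin{theorem}[Selection Rule $\rightarrow$ Bicriteria Approximation]\label{thm:greedy}
Suppose the layers have multiplicity $m$ and admit a $(\beta,\eta)$-selection rule with $\eta\le\epsilon^2/(56m^2)$. Let $N=\lceil75m^2/(\beta\epsilon)\rceil$. Then every $L$ of rank at most $k$ satisfies
$$\E\cost(X_N)\le\cost(L)+\epsilon\norm{A\circ W}_F^2+\delta\hid(L).$$
\end{theorem}
\begin{proof}
Assume $\norm{A\circ W}_F=1$. As $\cost(X_N)\le1$, we may also assume that $\cost(L)+\delta\hid(L)<1$. Then $\norm{W\circ L}_F\le2$ by the triangle inequality, and every layer has
\begin{equation}\label{eq:mass}
\sum_x\rho_x\le(1+\delta)\norm{W\circ L}_F^2+\delta\hid(L)\le7 .
\end{equation}

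Condition on $X_s$, and let $\Delta_s=\cost(X_s)-\cost(L)$. No multiple of $X_s$ has smaller cost than $X_s$, so $\ip{M}{X_s}=0$. Thus
$$\cost(L)=\norm{M-W\circ(L-X_s)}_F^2\ge\cost(X_s)-2\ip{M}{L}.$$
Each entry in the support of $M$ lies in a block with probability $1/m$. Taking expectations over the layer, and using Cauchy--Schwarz and \eqref{eq:mass},
$$\frac{\Delta_s}2\le\ip{M}{L}=m\,\E\sum_x\ip{M_{S_x\times T_x}}{L_{S_x\times T_x}}\le m\,\E\sum_x\sqrt{w_x\tau_x\rho_x}\le m\sqrt{7\,\E\ip{\tau}{w}} .$$
So $\E\ip{\tau}{w}\ge\max(\Delta_s,0)^2/(28m^2)$. Step 3 does at least as well as $X_s+\frac34Y$. Lemma~\ref{lem:update} and the selection rule therefore give
$$\E[\Delta_{s+1}\mid X_s]\le\Delta_s-\frac{3\beta}4\Big(\frac{\max(\Delta_s,0)^2}{28m^2}-\eta\Big).$$

Let $d_s=\E\Delta_s$, a nonincreasing sequence, and suppose that $d_N>\epsilon$. Then $\eta\le d_s^2/(56m^2)$ for all $s\le N$, and Jensen's inequality gives
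$$d_s-d_{s+1}\ge\frac{3\beta}4\cdot\frac{d_s^2}{56m^2}\ge\frac{\beta d_s^2}{75m^2}.$$
Dividing by $d_sd_{s+1}\le d_s^2$ shows that $1/d_{s+1}-1/d_s\ge\beta/(75m^2)$. Hence $1/d_N\ge1/\epsilon$, a contradiction.
\end{proof}

It remains to supply selection rules.

\begin{lemma}[Monotone Formulas of Equalities]\label{lem:mono}
If $F$ is monotone, the layers of Lemma~\ref{lem:eq} admit a $(1/(2^qk),0)$-selection rule.
\end{lemma}
\begin{proof}
The relation $\to$ is symmetric. Scan the blocks in order of decreasing weight, and add a block to $J$ if it has no arc to a block already in $J$. The result has no arcs between distinct blocks, so it is acyclic. Every block $y$ can be charged to some $x\in J$ with $x\to y$ and $w_x\ge w_y$, possibly $x=y$.

The blocks charged to $x$ lie in the sets $\{y:y_t=x_t\text{ for all }t\in H\}$, where $H\subseteq P$ and $F(H)=1$. There are at most $2^q$ such sets, and each is a clique because $F$ is monotone. By Lemma~\ref{lem:score}, the blocks charged to $x$ contribute at most $2^qk\,w_x$ to $\ip{\tau}{w}$.
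\end{proof}

\begin{lemma}[Conjunctions and Disjunctions of Comparisons]\label{lem:chain}
If $F$ has the form in Theorem~\ref{thm:main}(c), the layers of Lemma~\ref{lem:gt} admit a $(1/k,0)$-selection rule.
\end{lemma}
\begin{proof}
In a nonempty layer $F(P)=1$, so $[r]\subseteq P$ and $P'=P\setminus[r]$ is nonempty. Write $x\succ y$ in either of two cases:
\begin{itemize}
\item $(x_1,\dots,x_r)$ is lexicographically larger than $(y_1,\dots,y_r)$;
\item these two vectors are equal, $x_t>y_t$ for all $t\in P'$, and $x_t\ge y_t$ for all $t\notin P$.
\end{itemize}
This relation is transitive, and it is irreflexive because $P'\neq\emptyset$. In the first case one of $C_1,\dots,C_r$ fails on $S_x\times T_y$. In the second case all of $C_{r+1},\dots,C_q$ fail there. So a chain, listed in increasing order, is acyclic. If $x$ and $y$ are incomparable, their first $r$ coordinates agree and the second case fails in both directions, which gives $x\to y$ and $y\to x$. So an antichain is a clique.

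Let $g(x)$ be the largest weight of a chain with top element $x$. Compute these values and a heaviest chain $J$ by dynamic programming. Assign to $x$ the interval $(g(x)-w_x,\,g(x)]\subseteq(0,w(J)]$. If $x\succ y$, then $g(x)-w_x\ge g(y)$, so their intervals are disjoint. Hence the blocks whose intervals contain a given point form a clique, and have total score at most $k$. Integrating over the point gives $\ip{\tau}{w}\le k\,w(J)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sample a partition from the protocol, and set $X=0$ on the aborted rectangles. On each other rectangle, use the rank-$k$ truncated SVD in case (a). In cases (b) and (c), apply Theorem~\ref{thm:greedy} to the rectangle, with $\delta=\eta=0$ and with $(m,\beta)=(5^q,1/(2^qk))$ or $((2\ell)^q,1/k)$ respectively. Each piece has rank at most $\kappa$, so $\rank(X)\le2^c\kappa$. All steps take $\poly(n,k')$ time.

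Fix $L$ of rank at most $k$. Its restriction to any rectangle has rank at most $k$. The quantities $\cost(L)$, $\norm{A\circ W}_F^2$ and $\hid(L)$ are sums of nonnegative contributions from the rectangles. So the rectangles that are not aborted contribute at most $\cost(L)+\epsilon\norm{A\circ W}_F^2+\delta\hid(L)$ to $\E\cost(X)$. Each observed entry is aborted with probability at most $\epsilon$, so the aborted rectangles contribute at most $\epsilon\norm{A\circ W}_F^2$. This proves \eqref{eq:delta}, here with $\delta=0$. The algorithm does not depend on $L$, so we may take the infimum over $L$.
\end{proof}

\subsection{Applications of Main Theorem}

We begin with masks that omit a near field, as in the approximation of kernel matrices.

\begin{corollary}[Low-Rank Plus Near-Field Approximation]\label{cor:box}
Identify the columns with arbitrary points $z_j\in\R^d$, and fix $a_1,\dots,a_q\in\R^d$. Suppose the zeros of row $i$ are the points in a given polyhedron $\{z:\ip{a_t}{z}\le b_{i,t}\text{ for all }t\}$. Then \eqref{eq:goal} can be achieved in expectation with rank $k'=O((2\ell)^{2q}k/\epsilon)$ in $\poly(n,d,k')$ time.
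\end{corollary}
\begin{proof}
We have $W_{i,j}=\bigvee_t[b_{i,t}<\ip{a_t}{z_j}]$. Apply Theorem~\ref{thm:main}(c) with $c=r=0$.
\end{proof}

Axis-parallel boxes have $q=2d$. The two-dimensional band of \cite{MMW21} omits the pairs with $|i_1-j_1|+|i_2-j_2|<p$. It has $q=4$, with directions $(\pm1,\pm1)$. Their one-dimensional band has $q=2$, and their monotone missing data pattern has $q=1$. These are all the applications in which they incur the term $\epsilon\hid(L_{opt})$.

\begin{corollary}[Shared Attributes]\label{cor:attr}
Suppose each row and each column has $q$ given attributes, and an entry is observed exactly when its row and column agree in at least $a$ of them. Then \eqref{eq:goal} can be achieved in expectation with rank $k'=O(50^qk/\epsilon)$ in $\poly(n,k')$ time.
\end{corollary}
\begin{proof}
A threshold function is monotone. Apply Theorem~\ref{thm:main}(b) with $c=0$.
\end{proof}

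With $a=1$ this covers any union of $q$ masks that are each block diagonal under their own row and column orders.

\section{Bicriteria Approximation for Arbitrary Formulas}\label{sec:general}

For a general formula, we first remove weight that no rank-$k$ matrix can use. We do so by a local ratio step \cite{BE85}. Call a block a \emph{survivor} if its current weight is positive. To \emph{prune} a set of survivors, subtract the smallest of their weights from each of them. Every pruning eliminates a survivor, so there are at most $n$ prunings.

\begin{lemma}[Pruning]\label{lem:prune}
Start from weights $w\ge0$ with $\sum_xw_x\le1$. Repeatedly prune sets that have exactly $D$ blocks and total score at most $K$. The final weights $w'\le w$ satisfy $\sum_xw'_x\ge(\ip{\tau}{w}-K/D)/k$.
\end{lemma}
\begin{proof}
Subtracting $\theta$ lowers the total weight by $D\theta$ and lowers $\ip{\tau}{w}$ by at most $K\theta$. The values $\theta$ therefore sum to at most $1/D$, and $\ip{\tau}{w'}\ge\ip{\tau}{w}-K/D$. Now use $\tau_x\le k$.
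\end{proof}

\begin{lemma}[Arbitrary Formulas of Equalities]\label{lem:sun}
Let $0<\eta<1$, $D=\lceil k/\eta\rceil$ and $\pi=1/(2^{q+1}qD)$. The layers of Lemma~\ref{lem:eq} admit a $(\pi^q/(2k),\eta)$-selection rule.
\end{lemma}
\begin{proof}
Let $\mathcal H=\{H\subsetneq P:F(H)=1\}$, and write $x_H$ for the restriction of a label $x$ to $H$. For $H\in\mathcal H$, an \emph{$H$-sunflower} is a set of blocks any two of which agree in exactly the coordinates of $H$. It is a clique, so its score is at most $k$.

For each $H\in\mathcal H$ and each value $z$ of $x_H$, greedily build a maximal $H$-sunflower among the survivors with $x_H=z$. If one of these reaches $D$ members, prune it and start again. At the end, every one of the maximal sunflowers has fewer than $D$ members.

Say that block $x$ \emph{owns} the pairs $(t,x_t)$ for $t\in P$. Let $\mathcal L(H,z)$ be the set of pairs with $t\in P\setminus H$ owned by members of the final sunflower for $(H,z)$. Then $|\mathcal L(H,z)|\le qD$. Every survivor with $x_H=z$ owns a pair in $\mathcal L(H,z)$. For members of the sunflower this holds because $H\ne P$, and for the other survivors it holds by maximality.

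Mark each pair independently with probability $\pi$. Put a survivor $x$ in $J$ if all the pairs it owns are marked and no other pair in $\bigcup_{H\in\mathcal H}\mathcal L(H,x_H)$ is marked. This has probability at least $\pi^q(1-2^qqD\pi)=\pi^q/2$. Lemma~\ref{lem:prune} with $K=k$ now gives the required bound on $\E\,w(J)$.

Suppose that $x\to y$ for distinct $x,y\in J$. The set $H$ of coordinates where they agree lies in $\mathcal H$. So $y$ owns a pair $(t,y_t)\in\mathcal L(H,x_H)$, and $t\notin H$ means that $x$ does not own it. This pair is marked because $y\in J$, which contradicts $x\in J$. Hence $J$ is acyclic.
\end{proof}

\begin{lemma}[Arbitrary Formulas of Comparisons]\label{lem:mirsky}
Let $0<\eta<1$, $0<\delta\le1/2$ and $D=\lceil k\ln(1+1/\delta)/\eta\rceil$. The layers of Lemma~\ref{lem:gt} admit a $(1/(kD^{2^q}),\eta)$-selection rule.
\end{lemma}
\begin{proof}
For each $H\subseteq[q]$ with $F(H)=1$, write $x\prec_Hy$ if $x\ne y$ and exactly the tests in $H$ hold on $S_x\times T_y$. By Lemma~\ref{lem:gt}, this imposes in each coordinate one fixed relation out of $<,\le,>,\ge$. So $\prec_H$ is a strict partial order. Its chains are ladders, and have score at most $K=k\ln(1+1/\delta)$ by Lemma~\ref{lem:score}.

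While some $\prec_H$ has a chain of $D$ survivors, prune that chain. Then color each survivor $x$ by the vector that records, for each $H$, the size of the longest $\prec_H$-chain of survivors ending at $x$. There are at most $D^{2^q}$ colors. If $x\to y$ for distinct survivors, then $x\prec_Hy$ for some $H$, and their colors differ. So every color class is acyclic. Return the heaviest class and apply Lemma~\ref{lem:prune}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Follow the proof of Theorem~\ref{thm:main}, using the two rules above with $\eta=\epsilon^2/(56m^2)$. Both rules run in $\poly(n,2^q)$ time.

For (a), take $\delta=0$ and $m=5^q$. Then $D=O(25^qk/\epsilon^2)$, and the rank on each rectangle is
$$N=\big\lceil150\cdot25^q\,k\,(2^{q+1}qD)^q/\epsilon\big\rceil=2^{O(q^2)}k^{q+1}/\epsilon^{2q+1}.$$
For (b), take $m=(2\ell)^q$. Then $D=\lceil56m^2k\ln(1+1/\delta)/\epsilon^2\rceil$, and the rank on each rectangle is $N=\lceil75m^2kD^{2^q}/\epsilon\rceil\le2D^{2^q+1}$.
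\end{proof}

\subsection{Applications of the Theorem for Arbitrary Formulas}

Theorem~\ref{thm:general} covers adaptive tests, since a decision tree of depth $d$ is a formula in fewer than $2^d$ tests. It also gives a bound in terms of a linear algebraic measure of the mask. The \emph{factorization norm} $\gamma_2(W)$ is the minimum of $\max_i\norm{a_i}_2\cdot\max_j\norm{b_j}_2$ over all representations $W_{i,j}=\ip{a_i}{b_j}$. It equals the norm of $W$ as a Schur multiplier.

We use a theorem of Beke, Goh, Hatami, Jaffe and Naylor \cite{BGHJN26}: \emph{every $0/1$ matrix indexed by $\mathbb N\times\mathbb N$ with finite Schur multiplier norm is a finite signed sum of $0/1$ matrices of Schur multiplier norm at most $1$.} By \cite{Liv95}, a matrix of the latter kind is a union of all-ones rectangles with disjoint rows and disjoint columns. In other words, it is an equality test. No other result in this paper relies on these two facts.

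\begin{corollary}[Bounded Factorization Norm]\label{cor:gamma}
For every $\gamma$ there is a constant $C$ such that the following holds whenever $\gamma_2(W)\le\gamma$. After preprocessing that depends only on $W$, guarantee \eqref{eq:goal} can be achieved in expectation, for all $A$, $k$ and $\epsilon$, with rank $k'=(2k/\epsilon)^C$ in $\poly(n,k')$ time.
\end{corollary}
\begin{proof}
The direct sum of all finite $0/1$ matrices with factorization norm at most $\gamma$ is a countable matrix of Schur multiplier norm at most $\gamma$. It is therefore a signed sum of some finite number $q(\gamma)$ of equality tests. Restricting to one summand writes $W$ as a Boolean function of $q(\gamma)$ equality tests. The preprocessing finds such a formula by exhaustive search. Now apply Theorem~\ref{thm:general}(a) with $c=0$.
\end{proof}

We do not claim that the preprocessing is efficient.

\section{Zero-Filling for Disjunctions of Comparisons}\label{sec:zero}

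For a disjunction, every layer is a single ladder. This bounds the trace norm of $W\circ L$, which is enough to analyze the SVD.

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Let $m=(2\ell)^q$, $K=k\ln(1+1/\delta)$ and $N=\lceil28m^2K/\epsilon\rceil$. First restrict all matrices to one rectangle that is not aborted, and let $Z_s$ be the rank-$s$ truncated SVD of $A\circ W$ there. We claim that
\begin{equation}\label{eq:zero}
\norm{A\circ W-Z_N}_F^2\le\cost(L)+\epsilon\norm{A\circ W}_F^2+\delta\hid(L).
\end{equation}
The left side is at most $\norm{A\circ W}_F^2$. So, as in Theorem~\ref{thm:greedy}, we may assume that $\norm{A\circ W}_F=1$ and that \eqref{eq:mass} holds.

A nonempty layer has some $t\in P$, and $x_t\le y_t$ implies $x\to y$. Sorting by coordinate $t$ shows that the layer is a ladder, so $\sum_x\tau_x\le K$. The matrix $W\circ L$ is $m$ times the expectation of the matrix that equals $L$ on the blocks and is zero elsewhere. Hence
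$$\norm{W\circ L}_{\tr}\le m\,\E\sum_x\sqrt{\tau_x\rho_x}\le m\sqrt{7K}.$$
Let $M_s=A\circ W-Z_s$ and $d_s=\norm{M_s}_F^2-\cost(L)$. Since $\ip{M_s}{Z_s}=0$,
$$\cost(L)=\norm{M_s-(W\circ L-Z_s)}_F^2\ge\norm{M_s}_F^2-2\ip{M_s}{W\circ L},$$
and so $d_s\le2m\sqrt{7K}\,\norm{M_s}_2$. As long as $d_s>0$, this gives $d_s-d_{s+1}=\norm{M_s}_2^2\ge d_s^2/(28m^2K)$. The recursion in the proof of Theorem~\ref{thm:greedy} yields $d_N\le\epsilon$, which proves \eqref{eq:zero}.

Now return to the full matrix. Let $Z$ be zero on aborted rectangles and equal to the local $Z_N$ on the others. It has rank at most $2^cN=k'$. Summing \eqref{eq:zero} and adding the aborted entries shows that $\E\norm{A\circ W-Z}_F^2$ is at most the right side of \eqref{eq:delta}. Finally, $\cost(X)\le\norm{A\circ W-X}_F^2\le\norm{A\circ W-Z}_F^2$ for every outcome of the protocol.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

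A large triangular submatrix defeats one-sided protocols, the bound $k\cdot\rank(W)$, and zero-filling itself.

\begin{theorem}[Triangular Submatrices]\label{thm:lower}
Suppose there are rows $i_1,\dots,i_s$ and columns $j_1,\dots,j_s$ with $W_{i_a,j_a}=1$ for all $a$ and $W_{i_a,j_b}=0$ for all $a>b$. Then $\rank(W)\ge s$ and $2^{R_\epsilon^{1-sided}(\neg f)}\ge(1-\epsilon)s$. Moreover, there is a rank-one $A$ with $\norm{A}_F^2\le4^s$ and $\norm{A\circ W}_F^2\ge s$ such that, for all $k'\le s/16$, the best rank-$k'$ approximation $X$ of $A\circ W$ has $\cost(X)\ge\frac14\norm{A\circ W}_F^2$.
\end{theorem}
\begin{proof}
The submatrix is nonsingular, so $\rank(W)\ge s$. An all-ones rectangle contains at most one of the entries $(i_a,j_a)$. A one-sided protocol covers at least $(1-\epsilon)s$ of these entries by such rectangles in expectation, which gives the second bound.

Let $A_{i_a,j_b}=2^{a-b}$, and let $A$ be zero elsewhere. Then $\norm{A}_F^2=\sum_a4^a\sum_b4^{-b}\le4^s$. The matrix $A\circ W$ is nonnegative, has $s$ entries equal to $1$, and has row and column sums at most $2$. So $\norm{A\circ W}_2\le2$, and $\norm{X}_F\le2\sqrt{k'}\le\frac12\norm{A\circ W}_F$. The triangle inequality completes the proof.
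\end{proof}

On the grid $[\sqrt n]^2$, the mask $[i_1=j_1]\vee[i_2=j_2]$ contains an identity submatrix of size $\sqrt n$, indexed by the points $(a,a)$. The two-dimensional band with $p=\sqrt n/2$ has a triangular submatrix of size $p$, on rows $(a,1)$ and columns $(b+p,1)$ for $a,b\in[p]$. Take $k=1$ and $\epsilon=1/16$. On both masks zero-filling needs rank $\Omega(\sqrt n)$ to achieve \eqref{eq:goal}, while Theorem~\ref{thm:main} gives ranks $O(1)$ and $O(\log^8n)$ respectively.

For the upper triangular mask, Theorem~\ref{thm:lower} applies with every $s\le n$. Take $s\ge9$, $\delta\le4^{-s}$, $\epsilon=1/16$ and $L=A$. The right side of \eqref{eq:delta} is then at most $\frac18\norm{A\circ W}_F^2+1<\frac14\norm{A\circ W}_F^2$. So zero-filling needs rank $\Omega(\min(n,\log(1/\delta)))$, matching the dependence on $\delta$ in Theorem~\ref{thm:zero}.

\section{Open Questions}

We have not removed the hidden mass for all masks with cheap two-sided protocols, and we do not know whether that is possible in polynomial time. A first case is whether Theorem~\ref{thm:general}(b) holds with $\delta=0$ and rank $2^c\poly(k\log n/\epsilon)$ for fixed $q$. The difficulty is that a layer can contain directed cycles that cliques do not detect.

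It is also open whether the dependence on $k$ in Theorem~\ref{thm:general}(a) must be superlinear. Finally, an algorithm for Corollary~\ref{cor:gamma} that works directly from a factorization of $W$, which semidefinite programming can find, would remove the need for preprocessing.

\begin{thebibliography}{BGHJN26}
\bibitem[BE85]{BE85} R.~Bar-Yehuda and S.~Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Annals of Discrete Mathematics}, 25, 1985.
\bibitem[BGHJN26]{BGHJN26} Beke, Goh, Hatami, Jaffe and Naylor. Preprint, 2026. The theorem is used as quoted in R.~H. Levene, A half-line of Schur idempotent norms, arXiv:2611.08419.
\bibitem[BRW21]{BRW21} A.~Bhaskara, A.~K. Ruwanpathirana and M.~Wijewardena. Additive error guarantees for weighted low rank approximation. \emph{ICML}, 2021.
\bibitem[CMP16]{CMP16} M.~B. Cohen, C.~Musco and J.~Pachocki. Online row sampling. \emph{APPROX/RANDOM}, 2016.
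\bibitem[FH54]{FH54} K.~Fan and A.~J. Hoffman. Lower bounds for the rank and location of the eigenvalues of a matrix. \emph{National Bureau of Standards Applied Mathematics Series}, 39:117--130, 1954.
\bibitem[F\"ur83]{Fur83} Z.~F\"uredi. On finite set-systems whose every intersection is a kernel of a star. \emph{Discrete Mathematics}, 47, 1983.
\bibitem[GG11]{GG11} N.~Gillis and F.~Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM Journal on Matrix Analysis and Applications}, 32, 2011.
\bibitem[Gol63]{Gol63} G.~H. Golub. On a lower bound for the rank of a partitioned square matrix. \emph{Mathematics of Computation}, 17:186--188, 1963.
\bibitem[JJSW25]{JJSW25} B.~Janzer, Z.~Jin, B.~Sudakov and K.~Wu. Sunflowers and Ramsey problems for restricted intersections. arXiv:2504.15264, 2025.
\bibitem[Liv95]{Liv95} L.~Livshits. A note on 0-1 Schur multipliers. \emph{Linear Algebra and its Applications}, 222, 1995.
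\bibitem[MMW21]{MMW21} C.~Musco, C.~Musco and D.~P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. \emph{ITCS}, 2021. arXiv:1904.09841.
\bibitem[RSW16]{RSW16} I.~Razenshteyn, Z.~Song and D.~P. Woodruff. Weighted low rank approximations with provable guarantees. \emph{STOC}, 2016.
\bibitem[SGS11]{SGS11} S.~Shalev-Shwartz, A.~Gonen and O.~Shamir. Large-scale convex minimization with a low-rank constraint. \emph{ICML}, 2011.
\bibitem[Str87]{Str87} V.~Strassen. Relative bilinear complexity and matrix multiplication. \emph{Journal f\"ur die reine und angewandte Mathematik}, 375/376, 1987.
\bibitem[Tom21]{Tom21} I.~Tomon. Ramsey properties of semilinear graphs. arXiv:2102.12464, 2021.
\bibitem[WY24]{WY24} D.~P. Woodruff and T.~Yasuda. Reweighted solutions for weighted low rank approximation. \emph{ICML}, 2024. arXiv:2406.02431.
\end{thebibliography}

\end{document}
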